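\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of practical stability for sampled reinforcement learning with an adaptive control Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Beckenbach, Osinenko and Streif states that an online actor-critic scheme with a backup controller practically stabilizes a sampled nonlinear system with an unknown parameter.
We give a short, self-contained proof, with an explicit settling time.
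As in the original work, actions, weights and the true parameter range over compact sets, the critic can reproduce a parameter-independent adaptive control Lyapunov function, and the backup acts near the origin.
The proof rests on a single one-step inequality and on a consequence of the original hypothesis that one compact control set serves all parameter values.
That hypothesis is restrictive.
If the backup is only locally bounded and may be discontinuous, the state can diverge for every sampling period.
In that wider setting, adding a dead zone to the estimator restores boundedness and eventual confinement to the target ball, though not a uniform settling time.
\end{abstract}

\section{Introduction}

A reinforcement learning controller that is trained while it runs has no built-in reason to keep its plant stable.
One remedy is to test each learned action against a Lyapunov condition and to fall back on a known controller when the test fails.
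Beckenbach, Osinenko and Streif \cite{BOS} designed such a scheme for sampled systems with an unknown parameter.
Their main result \cite[Thm.~1]{BOS} is practical semi-global stability of the closed loop.
The present paper gives a simpler proof of it.

\subsubsection*{Related work}

\paragraph{Stabilizing Reinforcement Learning}
The closest work is \cite{BOS} itself, and we know of no other proof of its theorem.
The argument there combines second-order Taylor estimates with a continuous-time adaptive stability lemma, and it distinguishes the outcomes of the test at two consecutive samples.
Its two main cases are a large critic value and a small composite Lyapunov function.
They leave out a small state accompanied by a large parameter error.
Two ideas used below are already in the non-adaptive predecessor \cite{OBGS} (see also \cite{YMO}): a weight change is paid for out of the decay, and a critic that dominates the control Lyapunov function can be reset to it.
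Later critic-based designs \cite{CALF,Os26} concern different algorithms.

\paragraph{Sampled Stabilization}
Showing that a sublevel set is reached and then never left is the classical approach of Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS}.
Absorbing the sampling error into a strict decay is also standard \cite{NTK}.

\paragraph{Adaptive Control}
We cancel the parameter error against a quadratic term as in Krsti\'c and Kokotovi\'c \cite{KK} and in \cite{BOS}.
Our negative examples are instances of the known phenomena of parameter drift and bursting \cite{An,IS}.
Dead zones are a classical remedy for drift \cite{PN}; see \cite{KaK} for a recent nonlinear design.
In continuous time they are often analyzed by flattening the Lyapunov function near the origin, as in \cite[Sec.~4.4]{Crane}.
Our sampled version uses a scalar discrete gradient \cite{MQR}.

\subsubsection*{Contribution}

The main result reads as follows.
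\begin{itemize}
\item[] Under the hypotheses of \cite{BOS}, restated in Section~\ref{sec:pre}, the learning controller steers the state into the target ball within an explicit time and keeps it there, for all sufficiently small sampling periods.
\end{itemize}

Three observations shorten the proof.
First, we evaluate the critic with the \emph{previous} weight.
A weight change is then charged to the step that makes it, so consecutive test outcomes need not be compared.
Second, one use of uniform continuity covers the sampling error of both the learned and the backup action.
No Hessian bounds, comparison functions for the critic, or continuous-time lemma are needed.
Third, the hypotheses force the unknown parameter out of the derivative of the control Lyapunov function.
This yields an invariant set, however large the parameter error is.

The third observation also exposes a limitation of the theorem.
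If the backup is only locally bounded, the conclusion can fail (Proposition~\ref{prp:div}).
A weaker conclusion then holds for a modified estimator (Proposition~\ref{prp:dz}).
Neither proposition is needed for the main proof.

Section~\ref{sec:pre} describes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:case} gives examples.
The proofs are in the appendix.

\subsubsection*{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\ball_r=\{x:\|x\|\le r\}$.
Gradients are columns and are taken with respect to $x$.
The class $\K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero, and $\K_\infty$ of the unbounded ones among them.

\section{Preliminaries}
\label{sec:pre}

\subsection{Problem Setup}

The plant is
\begin{equation}\label{eq:sys}
\dot x=\F(x,u,\theta):=f(x)+F(x)\theta+g(x)u,
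\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $f,F,g$ are continuously differentiable.
The constant $\theta$ is an unknown element of a compact set $\Theta\subset\R^p$.
We fix an initial estimate $\hat\theta_0\in\R^p$ and a symmetric positive definite gain $\Gamma\in\R^{p\times p}$.
The conditions $f(0)=0$ and $F(0)=0$ of \cite{BOS} will not be used.

\subsection{Adaptive Control Lyapunov Function}

\begin{asm}\label{asm:V}
There are a smooth $V:\R^n\to\R$, functions $\alpha_1,\alpha_2\in\K_\infty$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$, and $\alpha_\nu\in\K$ such that the following holds.
For each bounded $\X\ni0$ there are a compact $\U_\X\subset\R^m$, a continuous $\nu(x,\vartheta)\ge\alpha_\nu(\|x\|)$, and a map $\mu:\X\times\R^p\to\U_\X$ with
\begin{equation}\label{eq:clf}
\langle\nabla V(x),\F(x,\mu(x,\vartheta),\vartheta)\rangle\le-\nu(x,\vartheta)
\end{equation}
for all $x\in\X$ and all $\vartheta\in\R^p$.
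\end{asm}

This is \cite[Assumption~1]{BOS} with \cite[Def.~1]{BOS} written out, in the same order of quantifiers.
The correction term in that definition vanishes because $V$ does not depend on the parameter.
The \emph{backup} $\mu$ selects one of the controls whose existence is assumed there, and it need not be continuous.

\subsection{Sample-and-Hold Framework}

For a sampling period $\delta>0$, the input equals $u_k$ on $[k\delta,(k+1)\delta)$, and we put $x_k=x(k\delta)$.

\begin{dfn}[{\cite[Def.~2]{BOS}}]\label{dfn:ps}
A controller \emph{practically semi-globally stabilizes} \eqref{eq:sys} if for all $0<r<R$ there are $\bar\delta,T>0$ such that, whenever $0<\delta\le\bar\delta$ and $x_0\in\ball_R$, the trajectory is bounded and $x(t)\in\ball_r$ for all $t\ge T$.
\end{dfn}

As in \cite{BOS}, the radii $r,R$ and the set $\Theta$ are inputs to the design.

\subsection{The Critic}

The critic is $\hat J(x,w)=\langle w,\varphi(x)\rangle$, where $\varphi:\R^n\to\R^l$ is continuously differentiable and $w$ lies in a compact set $\W\subset\R^l$.

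\begin{asm}\label{asm:J}
For each bounded $\X\ni0$ there are $w^\#\in\W$ and a nonempty $\W'\subset\W$ such that
\begin{equation}\label{eq:dom}
\hat J(x,w^\#)=V(x)\le\hat J(x,w),\quad x\in\X,\ w\in\W'.
\end{equation}
\end{asm}

These are items iii) and iv) of \cite[Assumption~2]{BOS}.
Items i) and ii) will not be needed.
Define
\begin{align*}
h(x,w,u,\vartheta)&=\langle\nabla\hat J(x,w),\F(x,u,\vartheta)\rangle,\\
\tau(x,w)&=F(x)^\top\nabla\hat J(x,w).
\end{align*}
Thus $h$ is affine in $\vartheta$ with slope $\tau$.

\subsection{Algorithm}

At each sample a learning rule proposes an action $u$ from a compact set $\U$ and a weight $w$.
The proposal is subjected to the test
\begin{equation}\label{eq:test}
\begin{gathered}
w\in\W',\qquad\|w-w_{k-1}\|\le\bar\eps_w,\\
\delta\,h(x_k,w,u,\hat\theta_k)\le-\tfrac{\delta}{2}\nu(x_k,\hat\theta_k)+\bar\eps_1.
\end{gathered}
\end{equation}
In a \emph{core ball} $\ball_{r^*}$, with $0<r^*<r$, the backup is always used \cite[Sec.~III-A]{BOS}.
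The estimate is updated by
\begin{equation}\label{eq:est}
\hat\theta_{k+1}=\hat\theta_k+\delta\,\Gamma\tau(x_k,w_k).
\end{equation}

\begin{algorithm}[ht]
\KwIn{$x_0\in\ball_R$, $\hat\theta_0$, initial weight $w_{-1}\in\W'$}
\For{$k=0,1,2,\dots$}{
obtain a proposal $(u,w)\in\U\times\R^l$\;
\eIf{$\|x_k\|>r^*$ and \eqref{eq:test} holds}
{$(u_k,w_k)\leftarrow(u,w)$\;}
{$(u_k,w_k)\leftarrow(\mu(x_k,\hat\theta_k),w^\#)$\;}
hold $u_k$ for one period and apply \eqref{eq:est}\;
}
\caption{The scheme of \cite{BOS}, including its core-ball rule.}
\label{alg}
\end{algorithm}

\begin{rem}
Proposals are otherwise arbitrary, so the particular learning rules of \cite{BOS} play no role.
There $\U=\U_\X$: the optimizing actor searches this set, and the analysis bounds the dynamics over it for either type of actor.
Some bound on the actions is indispensable.
For $\dot x=u$ and $\hat J=x^2$, the action $-Lx_k$ satisfies the decay test at $x_k\ne0$ for all large $L$, yet it multiplies the state by $1-\delta L$.
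\end{rem}

\section{Main Results}
\label{sec:main}

\subsection{Technical preliminaries}
\label{sec:const}

Fix $0<r^*<r<R$.
The constants are chosen in the following order.

\emph{Overshoot ball.}
Let
\[
M=\max_{\ball_R\times\W}\hat J+\max_{\theta\in\Theta}\tfrac12(\theta-\hat\theta_0)^\top\Gamma^{-1}(\theta-\hat\theta_0).
\]
By Assumption~\ref{asm:J} on $\ball_R$, the first maximum is at least $\alpha_1(R)$.
Hence $R^*:=2\alpha_1^{-1}(M)\ge2R$.
From now on both assumptions are applied with $\X=\ball_{R^*}$, and $\U$ is any compact set containing $\U_\X$.

\emph{Inner set.}
Put
\[
c=\alpha_1(r^*/2),\quad\rho=\tfrac12\alpha_2^{-1}(c),\quad a=\tfrac1{20}\alpha_\nu(\rho),
\]
so that
\begin{equation}\label{eq:Om}
\ball_{2\rho}\subset\Omega:=\{x:V(x)\le c\}\subset\ball_{r^*/2}.
\end{equation}

\emph{Tolerances.}
With $\bar\varphi=\max_\X\|\varphi\|>0$, we use the formulas of \cite{BOS}:
\begin{equation}\label{eq:tol}
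\bar\eps_1=\bar\varphi\,\bar\eps_w=\tfrac15\,\delta\,\alpha_\nu(r^*).
\end{equation}
Smaller nonnegative values work as well.

\emph{Sampling period.}
Let $\bar\F$ be the maximum of $\|\F\|$ on $\X\times\U\times\Theta$.
Choose $\bar\delta>0$ such that $\bar\delta\bar\F\le\rho$ and
\begin{multline}\label{eq:delta}
h(y,w,u,\theta)-h(x,w,u,\theta)\\
+\tfrac{\bar\delta}{2}\,\tau(x,w)^\top\Gamma\tau(x,w)\le a
\end{multline}
whenever $x,y\in\X$, $\|x-y\|\le\bar\delta\bar\F$ and $(w,u,\theta)\in\W\times\U\times\Theta$.
This is possible because, on these compact sets, $h$ is uniformly continuous and $\tau$ is bounded.

\subsection{Practical Stability}

\begin{thm}\label{thm}
Let Assumptions~\ref{asm:V} and \ref{asm:J} hold, and take the constants of Section~\ref{sec:const}.
For all $0<\delta\le\bar\delta$, $\theta\in\Theta$ and $x_0\in\ball_R$, and for every sequence of proposals in $\U\times\R^l$, the trajectory under Algorithm~\ref{alg} exists for all $t\ge0$, stays in $\ball_{R^*}$, and satisfies
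\[
x(t)\in\ball_r\quad\text{for all }t\ge T:=M/a.
\]
In particular, the algorithm practically semi-globally stabilizes \eqref{eq:sys} in the sense of Definition~\ref{dfn:ps}.
\end{thm}

This contains \cite[Thm.~1]{BOS}.
The proof shows that a nonnegative quantity, initially at most $M$, drops by at least $a\delta$ at every sample outside $\Omega$, and that $\Omega$ is invariant.

The invariance uses the fact that $\U_\X$ serves all $\vartheta\in\R^p$, which forces $F^\top\nabla V=0$.
Typical certainty-equivalence controllers grow with $\vartheta$, so the following relaxation is of interest.

\begin{asm}\label{asm:weak}
Assumption~\ref{asm:V} holds, except that $\mu$ need not take values in a compact set and is only required to be bounded on bounded subsets of $\X\times\R^p$.
\end{asm}

Theorem~\ref{thm} is false under this relaxation (Section~\ref{sec:case}), but its estimates lead to a repair.
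Write $b_k=\hat J(x_k,w_k)$ and $b_k^+=\hat J(x_{k+1},w_k)$.
Let $\lambda_k=0$ if both numbers are at most $c$, and $\lambda_k=1$ if both exceed $c$.
Otherwise define $\lambda_k$ by
\begin{equation}\label{eq:lam}
\max\{b_k^+,c\}-\max\{b_k,c\}=\lambda_k(b_k^+-b_k).
\end{equation}
In all cases \eqref{eq:lam} holds and $0\le\lambda_k\le1$.
Replace \eqref{eq:est} by
\begin{equation}\label{eq:dz}
\hat\theta_{k+1}=\hat\theta_k+\delta\lambda_k\Gamma\tau(x_k,w_k).
\end{equation}
This rule is causal, since $\hat\theta_{k+1}$ is first needed after $x_{k+1}$ has been measured.
Let $\hat\Theta$ be the compact set of all $\vartheta$ such that $\frac12(\theta-\vartheta)^\top\Gamma^{-1}(\theta-\vartheta)\le M$ for some $\theta\in\Theta$.

\begin{prp}\label{prp:dz}
Let Assumptions~\ref{asm:J} and \ref{asm:weak} hold.
Take the constants of Section~\ref{sec:const} with a compact $\U\supset\mu(\X\times\hat\Theta)$, and run Algorithm~\ref{alg} with \eqref{eq:dz} in place of \eqref{eq:est}.
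For all $0<\delta\le\bar\delta$, $\theta\in\Theta$ and $x_0\in\ball_R$, the trajectory stays in $\ball_{R^*}$, spends a total time of at most $M/a$ outside $\ball_r$, and remains in $\ball_r$ from some time on.
Moreover, $\hat\theta_k$ converges.
\end{prp}

\section{Case Study}
\label{sec:case}

\subsection{An Unknown Rotation}

Consider $\dot x=\theta Sx+u$ in $\R^2$, where $x=(\xi,\eta)$ and $Sx=(-\eta,\xi)$.
Assumption~\ref{asm:V} holds with $V=\|x\|^2$, $\mu=-x$ and $\nu=2\|x\|^2$.
Assumption~\ref{asm:J} holds with $\varphi=(\|x\|^2,\xi^2)$, $\W=\W'=[1,2]\times[0,1]$ and $w^\#=(1,0)$.
For $w=(1,1)$ we get $\tau=-2\xi\eta$.
Thus, within the scope of Theorem~\ref{thm}, the parameter error can act on the critic although it does not act on $V$.

\subsection{An Unknown Growth Rate}

Now take the scalar plant and the design
\begin{equation}\label{eq:ex}
\begin{gathered}
\dot x=\theta x+u,\qquad V=\varphi=x^2/2,\\
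\W=\W'=[1,2],\qquad w^\#=\Gamma=1.
\end{gathered}
\end{equation}
Let $\sigma(x)=1$ for $x\ge0$ and $\sigma(x)=-1$ for $x<0$.

\begin{prp}\label{prp:div}
With $\mu(x,\vartheta)=-\vartheta x-\sigma(x)$ and $\nu=|x|$, the design \eqref{eq:ex} satisfies Assumptions~\ref{asm:J} and \ref{asm:weak}.
For $\theta=0$, every trajectory of Algorithm~\ref{alg} with the update \eqref{eq:est} is unbounded, whatever the values of $\delta>0$, $r^*>0$ and $\bar\eps_1,\bar\eps_w\ge0$.
\end{prp}

Under Assumption~\ref{asm:weak}, a uniform settling time can fail even for a smooth backup, and with either update.
In \eqref{eq:ex}, take $\mu=-(1+\vartheta)x$, $\nu=x^2$, $\theta=2$, $\hat\theta_0=0$ and a small $x_0>0$.
Let every proposal equal the backup pair.
As long as $0\le\hat\theta_k\le\frac12$,
\[
x_{k+1}=\big(1+\tfrac12(1-\hat\theta_k)(e^{2\delta}-1)\big)x_k\ge(1+\tfrac\delta2)x_k,
\]
and hence $x_{k+1}^2-x_k^2\ge\delta x_k^2\ge\hat\theta_{k+1}-\hat\theta_k\ge0$.
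By induction $\hat\theta_k\le x_k^2$, so the growth continues until $x_k^2>\frac12$.
Up to that time the input is negative, so $x_k\le e^{2k\delta}x_0$.
The state is therefore outside $\ball_{1/2}$ at a time that tends to infinity as $x_0\to0$.

The cruise control model of \cite[Sec.~IV-B]{BOS} also has $F^\top\nabla V\not\equiv0$.
It lies outside Theorem~\ref{thm}, but it satisfies the assumptions of Proposition~\ref{prp:dz}, with the velocity error as the state.

\section{Conclusion}

The stability theorem of \cite{BOS} follows from a one-step inequality and the invariance of one sublevel set.
The invariance comes from the assumption that one compact control set serves all parameter values.
For backups that are only locally bounded, the original scheme can diverge.
With a dead zone, the time spent outside the target ball is uniformly bounded, although the time of the last excursion need not be.

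\appendix

Throughout, $\tilde\theta_k=\theta-\hat\theta_k$, $P_k=\frac12\tilde\theta_k^\top\Gamma^{-1}\tilde\theta_k$, $\tau_k=\tau(x_k,w_k)$ and $h_k=h(x_k,w_k,u_k,\hat\theta_k)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Define
\[
E_k=\hat J(x_k,w_{k-1})+P_k.
\]
Then $E_0\le M$.
Every weight in use lies in $\W'\cup\{w^\#\}$, so \eqref{eq:dom} gives $V(x_k)\le E_k$ whenever $x_k\in\X$.

\emph{One step.}
Suppose that $\|x_k\|\le R^*/2$.
We first claim that
\begin{equation}\label{eq:A}
\hat J(x_k,w_k)-\hat J(x_k,w_{k-1})+\delta h_k\le-\tfrac{\delta}{10}\alpha_\nu(\|x_k\|).
\end{equation}
For an accepted proposal, \eqref{eq:test} and \eqref{eq:tol} bound the left side by $\frac25\delta\alpha_\nu(r^*)-\frac12\delta\alpha_\nu(\|x_k\|)$, and $\|x_k\|>r^*$.
For the backup, the critic difference is nonpositive by \eqref{eq:dom}, and $h_k\le-\alpha_\nu(\|x_k\|)$ by \eqref{eq:clf}.
This proves \eqref{eq:A}.

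In $\X$ the speed is at most $\bar\F$, and $\delta\bar\F\le\rho<R^*/2$.
So the solution exists throughout the period, stays in $\X$, and moves by at most $\delta\bar\F\le\rho$.
Along it, $\hat J(\cdot,w_k)$ has derivative $h(x(t),w_k,u_k,\theta)$, whose initial value is $h_k+\tau_k^\top\tilde\theta_k$.
Thus \eqref{eq:delta} gives, for $0\le s\le\delta$,
\begin{multline}\label{eq:B}
\hat J(x(k\delta+s),w_k)-\hat J(x_k,w_k)\\
\le s\big(h_k+a+\tau_k^\top\tilde\theta_k-\tfrac\delta2\tau_k^\top\Gamma\tau_k\big).
\end{multline}
By \eqref{eq:est},
\[
P_{k+1}-P_k=-\delta\big(\tau_k^\top\tilde\theta_k-\tfrac\delta2\tau_k^\top\Gamma\tau_k\big).
\]
Add this identity, \eqref{eq:A}, and \eqref{eq:B} with $s=\delta$.
Since $\alpha_\nu(\rho)=20a$, we obtain
\begin{equation}\label{eq:C}
E_{k+1}\le E_k-a\delta\quad\text{if }\rho\le\|x_k\|\le R^*/2.
\end{equation}

\emph{Reaching $\Omega$.}
We have $\|x_0\|\le R^*/2$.
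As long as $x_k\notin\Omega$, induction with \eqref{eq:Om} and \eqref{eq:C} gives
\[
\alpha_1(\|x_{k+1}\|)\le E_{k+1}\le M-(k+1)a\delta,
\]
and in particular $\|x_{k+1}\|\le R^*/2$ again.
The left side is nonnegative, so $x_K\in\Omega$ for some $K$ with $K\delta\le M/a$.
Until then the trajectory is in $\X$.

\emph{Staying in $\Omega$.}
For $x\in\X$ and every $\vartheta\in\R^p$, \eqref{eq:clf} implies
\[
\langle F(x)^\top\nabla V(x),\vartheta\rangle\le\max_{u\in\U_\X}|\langle\nabla V(x),f(x)+g(x)u\rangle|.
\]
A linear function that is bounded above vanishes, so $F^\top\nabla V=0$ on $\X$.

Let $x_k\in\Omega\subset\ball_{r^*}$.
The backup is used, so $\hat J(\cdot,w_k)=V$ on $\X$ and $\tau_k=0$.
If $\|x_k\|\le\rho$, the state stays in $\ball_{2\rho}\subset\Omega$ during the period.
Otherwise $h_k\le-20a$, and \eqref{eq:B} gives $V(x(t))\le V(x_k)\le c$ during the period.
By induction, $x(t)\in\Omega\subset\ball_r$ for all $t\ge K\delta$.
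\end{IEEEproof}

\begin{rem}
In this proof $P_k\le M$ for $k\le K$, and the estimate is constant afterwards, so $\hat\theta_k\in\hat\Theta$ throughout.
Under Assumption~\ref{asm:V} one may therefore also use a backup that leaves $\U_\X$, provided that it satisfies \eqref{eq:clf} and maps $\X\times\hat\Theta$ into $\U$.
\end{rem}

\begin{IEEEproof}[Proof of Proposition~\ref{prp:dz}]
Let
\[
E_k'=\max\{\hat J(x_k,w_{k-1}),c\}+P_k.
\]
Since $c\le\alpha_1(R)$, we have $E_0'\le M$.
Suppose that $x_k\in\X$ and $E_k'\le M$.
Then $\|x_k\|\le R^*/2$ and $\hat\theta_k\in\hat\Theta$, so $u_k\in\U$.
As before, the state stays in $\X$ and travels a distance of at most $\rho$ during the period, and \eqref{eq:A} and \eqref{eq:B} hold.
We claim that
\begin{equation}\label{eq:D}
E_{k+1}'\le E_k'-\lambda_ka\delta.
\end{equation}

If $\|x_k\|>r^*$, then $x_k,x_{k+1}\notin\Omega$, because \eqref{eq:Om} gives $\rho\le r^*/4$.
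All critic values involved then exceed $c$ by \eqref{eq:dom}.
So $\lambda_k=1$, and \eqref{eq:D} is \eqref{eq:C}.

If $\|x_k\|\le r^*$, the backup is used, and the reset does not increase the critic.
By \eqref{eq:lam} and \eqref{eq:dz}, followed by \eqref{eq:B} and $\lambda_k\le1$,
\begin{align*}
E_{k+1}'-E_k'
&\le\lambda_k\big(b_k^+-b_k-\delta\tau_k^\top\tilde\theta_k+\tfrac{\delta^2}{2}\lambda_k\tau_k^\top\Gamma\tau_k\big)\\
&\le\lambda_k\delta(h_k+a).
\end{align*}
For $\|x_k\|\le\rho$, both $x_k$ and $x_{k+1}$ lie in $\Omega$, so $\lambda_k=0$.
Otherwise $h_k\le-20a$.
This proves \eqref{eq:D}.

By induction, \eqref{eq:D} holds for all $k$, the trajectory stays in $\X$, and $\delta\sum_k\lambda_k\le M/a$.
As $\tau_k$ is bounded, $\hat\theta_k$ converges.
If $\lambda_k<1$, then $x_k$ or $x_{k+1}$ lies in $\Omega$, so the state is in $\ball_{r^*/2+\rho}\subset\ball_r$ throughout that period.
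Hence at most $M/(a\delta)$ periods contain a point of the trajectory outside $\ball_r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prp:div}]
The assumptions hold because $x(\vartheta x+\mu(x,\vartheta))=-|x|$ and $\hat J=wV$ with $w\ge1$.
For $\theta=0$ we have $x_{k+1}=x_k+\delta u_k$ and $\hat\theta_{k+1}=\hat\theta_k+\delta w_kx_k^2$.
A backup step gives
\begin{equation}\label{eq:bk}
x_{k+1}=(1-\delta\hat\theta_k)x_k-\delta\sigma(x_k).
\end{equation}
If the nondecreasing sequence $\hat\theta_k$ were bounded, then $x_k\to0$.
The backup would eventually act at every step, and \eqref{eq:bk} would give $|x_{k+1}|\to\delta$, a contradiction.
So $\hat\theta_k\to\infty$.

Suppose that $(x_k)$ is bounded.
An accepted step has $|x_k|>r^*$ and, by \eqref{eq:test} and $w_k\ge1$,
\[
\delta\hat\theta_kx_k^2+x_k(x_{k+1}-x_k)\le\bar\eps_1.
\]
This is impossible for large $k$, so \eqref{eq:bk} holds from some index on.
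Once also $\delta\hat\theta_k\ge2$, it gives $|x_{k+1}|\ge|x_k|+\delta$, which contradicts boundedness.
\end{IEEEproof}

\end{document}
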